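\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Ris}{\mathcal{R}}
\newcommand{\RegF}{\operatorname{G-Regret}^F_T}
\newcommand{\Plin}{\Phi_{\rm lin}}

\begin{document}

\title{Minimax Forgetting-Factor Regret in Online Zero-Sum Games and the Suboptimality of Linear Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the smallest forgetting-factor regret that one gradient per round can guarantee in high-dimensional online zero-sum games. The payoffs are $\mu$-strongly convex-concave, with own-gradient and cross-gradient Lipschitz constants $L$ and $L_\times$. They may change arbitrarily, provided that the Nash equilibrium stays interior and moves by at most $V$ per round. Let $K=L/\mu+L_\times^2/\mu^2$ and $H=1/(1-\rho)$, where $\rho$ is the forgetting factor. If each player has at least $100K$ variables and a feasible set containing a ball of radius $KV$ about the starting point, the minimax steady-state regret has order
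$K^2V^2\min\{LH,\,L+L_\times\sqrt H+\mu H\}$.
The lower bound holds for randomized algorithms against quadratic payoffs fixed in advance. The upper bound is attained by a deterministic algorithm that knows these parameters and switches step sizes according to how far it has moved. Nonlinearity is needed. With at least $100K^{3/2}$ variables and radius $2K^{3/2}V$, the best regret among methods that combine past gradients with predetermined scalar coefficients has order
$K^2V^2\min\{LH,\,\mu K+\mu H\}$,
which is the rate of gradient descent-ascent. The two rates differ by a factor as large as $\sqrt{L/\mu}$, up to a constant.
\end{abstract}

\begin{IEEEkeywords}
Online zero-sum games, forgetting-factor regret, Nash equilibrium tracking, lower bounds, event-triggered algorithms.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a two-player zero-sum game, one player chooses $x$ to make a payoff $f(x,y)$ small and the other chooses $y$ to make it large. When the payoff $f_t$ changes with the round $t$, the players try to follow its Nash equilibrium (NE) $z_t^*=(x_t^*,y_t^*)$. Their success has mostly been measured by sums in which all rounds count equally \cite{Roy,Zhang,Anag}. Liu, Yan, Mei and Zhao \cite{Liu}, building on a criterion for online convex optimization \cite{LZY}, proposed to discount the past:
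\begin{align}
\RegF=\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\big),\qquad \rho\in(0,1).\label{eq:reg}
\end{align}

Theorem 1 of \cite{Liu} bounds \eqref{eq:reg} for projected gradient descent-ascent (GDA). It assumes $\mu$-strongly convex-concave payoffs, own-gradient and cross-gradient Lipschitz constants $L$ and $L_\times$, and an interior NE. It restricts the change of the payoff only through the motion of the NE. Write
\begin{align}
K=\frac L\mu+\frac{L_\times^2}{\mu^2},\qquad H=\frac1{1-\rho}.\label{eq:KH}
\end{align}
Thus $K$ is the order of the time constant of GDA, and $H$ is the length of the window that \eqref{eq:reg} remembers. If the NE moves by at most $V$ per round in a set of diameter $D\ge V$, the bound of \cite{Liu} at the best step size has steady-state order $LHKDV$. No lower bound is given there.

The closest lower bounds that we know concern other questions. Zamani, Abbaszadehpeivasti and de Klerk \cite{Zamani} derived the contraction factor that also appears in \cite{Liu}, and showed that it is exact for one GDA step. For minimization, Madden, Becker and Dall'Anese \cite{Madden} proved that methods staying in the span of their gradients incur tracking error at least $(\sqrt{L/\mu}-1)V/2$. They matched this order by repeatedly querying an outdated objective, which is impossible when each payoff supplies only one gradient. Guille-Escuret et al.\ \cite{Guille} proved that gradient descent is exactly optimal for a fixed function satisfying a restricted secant inequality and an error bound. These results measure distance to the solution. They do not describe how saddle gaps add up over a window, and the following example shows that this is a separate matter.

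{\em Example:} Let $\mu=1$, $L=L_\times=\kappa\gg1$ and $\X=\Y=\R$. GDA converges on $\frac12x^2+\kappa xy-\frac12y^2$ only if its step size satisfies $0<\alpha<2/(1+\kappa^2)$. On $\frac12(x-Vt)^2-\frac12y^2$ its lag then tends to $V/\alpha>\kappa^2V/2$. Now let the NE stop and let the curvature in $x$ jump to $\kappa$. The lag shrinks by a factor $1-\alpha\kappa>1-2/\kappa$ per round, so the gap stays at least of order $\kappa^5V^2$ for about $\kappa$ rounds. For $H=\kappa$, the regret is at least of order $\kappa^6V^2$. A larger step would remove these gaps quickly, but it would destabilize the first game.

This raises two questions:
\begin{itemize}
\item[(i)] What is the smallest regret that any algorithm with one gradient per round can guarantee?
\item[(ii)] Can it be reached by the usual modifications of GDA, such as momentum, optimism or a step-size schedule?
\end{itemize}
We answer both in terms of
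\begin{align}
\Phi=\min\{LH,\;L+L_\times\sqrt H+\mu H\},\qquad
\Plin=\min\{LH,\;\mu K+\mu H\}.\label{eq:Phi}
\end{align}
Our contributions are the following. The lower bounds require feasible sets that contain sufficiently large balls, as specified in the theorems.
\begin{itemize}
\item If each player has at least $100K$ variables, every algorithm, randomized or not, has worst-case steady-state regret $\Omega(K^2V^2\Phi)$.
\item In every dimension, a deterministic algorithm that knows $\mu,L,L_\times,\rho,V$ has regret $O(K^2V^2\Phi)$. Hence the factors $D$ and $LH$ in the bound of \cite{Liu} can be replaced by $KV$ and $\Phi$, and in high dimension no further.
\item If each player has at least $100K^{3/2}$ variables, the optimal order for methods with predetermined scalar coefficients is $K^2V^2\Plin$. For the parameters of the example, in such dimensions, these methods cannot beat $\kappa^6V^2$, whereas the minimax order is $\kappa^{11/2}V^2$.
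\end{itemize}

The last result contrasts with smooth convex minimization, where a method with predetermined coefficients attains the exact minimax value in high dimension \cite{Kim,Drori}. Divergence of particular momentum and optimistic methods under time-varying objectives was shown in \cite{Madden,Feng}; our bound covers all coefficient schedules at once. Growth like $\sqrt H$ is familiar from interval and discounted regret for Lipschitz losses on a given bounded set \cite{Daniely,Yang}. Here both the relevant radius and the size of the gradients are proportional to the tracking error, which must be kept small with the same queries.

Section~II states the model. Section~III gives the minimax rate, Section~IV treats linear methods, and Section~V compares the rates. Section~VI concludes, and the proofs are in the appendices.

{\em Notation.} Norms are Euclidean, or spectral for matrices, and $\Pj_S$ is the projection onto $S$. We write $z=(x,y)$, $\Z=\X\times\Y$, $\kappa=L/\mu$ and $\chi=L_\times/\mu$, so that $K=\kappa+\chi^2\ge1$. Constants hidden in $O$, $\Omega$ and $\gtrsim$ are absolute.

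\section{Problem Formulation}
Let $\X\subseteq\R^{n_x}$ and $\Y\subseteq\R^{n_y}$ be closed convex sets containing the origin, which serves as the starting point. Fix $0<\mu\le L$, $L_\times>0$, $V>0$ and $\rho\in(0,1)$. A payoff sequence $(f_t)_{t\ge0}$ is \emph{admissible} if it satisfies two assumptions.

\begin{assumption}\label{as:f}
Each $f_t$ is differentiable on $\Z$, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The map $\nabla_xf_t$ is $L$-Lipschitz in $x$ and $L_\times$-Lipschitz in $y$. The map $\nabla_yf_t$ is $L$-Lipschitz in $y$ and $L_\times$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}\label{as:V}
Each $f_t$ has an NE $z_t^*$ in the interior of $\Z$. Moreover, $\|z_0^*\|\le V$ and $\|z_t^*-z_{t-1}^*\|\le V$ for $t\ge1$.
\end{assumption}

In round $t$, an algorithm plays $z_t\in\Z$ and then observes
\[
g_t=(g_t^x,g_t^y)=\big(\nabla_xf_t(z_t),-\nabla_yf_t(z_t)\big).
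\]
It may use the sets, the parameters, all earlier observations and a random seed.

\begin{definition}[Worst-case steady-state regret]
For an algorithm $\A$, let
\[
\Ris(\A)=\limsup_{T\to\infty}\ \sup_{(f_t)\text{ admissible}}\E\big[\RegF\big],
\]
where the expectation is over the seed of $\A$.
\end{definition}

\begin{remark}
Apart from allowing unbounded sets and normalizing the initial error, this is the setting of \cite[Theorem 1]{Liu}, expressed in the three constants that enter that theorem. In particular, $f_t-f_{t-1}$ need not be small. Our lower bounds use this freedom.
\end{remark}

Two lemmas describe which gradients can occur. The first serves the upper bounds, and the second serves the construction in Section~IV.

\begin{lemma}\label{lem:basic}
Let $(f_t)$ be admissible. Put $e_t=z_t-z_t^*$, $\gamma_t=\langle g_t,e_t\rangle$ and $\Delta_t=f_t(x_t,y_t^*)-f_t(x_t^*,y_t)$. Then
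\begin{gather}
\frac\mu2\|e_t\|^2\le\Delta_t\le\min\Big\{\gamma_t,\frac L2\|e_t\|^2\Big\},\label{eq:gap}\\
\gamma_t\ge\mu\|e_t\|^2,\qquad \|g_t\|^2\le2L\gamma_t+2L_\times^2\|e_t\|^2\le2\mu K\gamma_t.\label{eq:grad}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:real}
Let $z,z^*$ be points with $a=x-x^*\ne0$ and $b=y-y^*\ne0$. Let $\lambda_x,\lambda_y\in[\mu,L]$, and let $q_x\perp a$ and $q_y\perp b$ satisfy $\|q_x\|\le L_\times\|b\|$ and $\|q_y\|\le L_\times\|a\|$. Then some quadratic $f$ with NE $z^*$ satisfies Assumption~\ref{as:f} and
\[
\nabla_xf(z)=\lambda_xa+q_x,\qquad-\nabla_yf(z)=\lambda_yb+q_y.
\]
\end{lemma}
{\it Proof of Lemmas \ref{lem:basic}--\ref{lem:real}:} See Appendix~\ref{app:B}.

\section{The Minimax Regret}
\subsection{A Lower Bound for All Algorithms}

\begin{theorem}\label{thm:low}
Suppose that $\min\{n_x,n_y\}\ge100K$ and that $\X$ and $\Y$ contain the balls of radius $KV$ about the origin. Then every algorithm $\A$, possibly randomized, satisfies
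\[
\Ris(\A)\ge c\,K^2V^2\Phi,
\]
where $c>0$ is an absolute constant. Quadratic payoffs suffice.
\end{theorem}
{\it Proof:} See Appendix~\ref{app:C}.

\begin{remark}
In the hard sequence, the NE leaves the origin in a random direction, and the Hessians are drawn independently of each other and of the algorithm. For about $K$ rounds the gradients reveal little of that direction, so the error reaches order $KV$. The curvature is then raised to a level $s$. Random coupling conceals the direction for about $L_\times^2/s^2$ further rounds, and the choice $s=L_\times/\sqrt H$ gives the term $L_\times\sqrt H$. Hiding the solution orthogonally to everything observed is a classical device \cite{NY,WS}; \cite{Guille} combines it with gradients at a fixed angle to the error.
\end{remark}

\subsection{Displacement-Triggered Descent-Ascent}
The small GDA step is needed to keep the error of order $KV$. It produces a large sum of gaps only when the iterate travels far. In that event, the midpoint of the journey is markedly closer to the NE than its start, by the identity behind Krasnosel'skii averaging \cite{BC}. This gain pays for a period of larger steps, whose end point is then discarded. Algorithm~\ref{alg} implements this idea with
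\begin{align}
m=\lfloor\min\{H,K\}\rfloor,\quad \alpha=\frac1{2\mu K},\quad
\eta=\frac1{2L+2L_\times\sqrt m},\quad \delta=8V\sqrt{Km}.\label{eq:par}
\end{align}

\begin{algorithm}[htbp]
\caption{Displacement-Triggered Descent-Ascent}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} the anchor $w=0$ and the constants \eqref{eq:par}.
\LOOP
\STATE slow stage: set $z=w$. For at most $m$ rounds, play $z$, observe $g$ and set $z\leftarrow\Pj_\Z(z-\alpha g)$. Leave the stage as soon as $\|z-w\|\ge\delta$.
\IF{$\|z-w\|<\delta$}
\STATE set $w\leftarrow z$.
\ELSE
\STATE set $w\leftarrow(w+z)/2$.
\STATE fast stage: set $z=w$. For $m$ rounds, play $z$, observe $g$ and set $z\leftarrow\Pj_\Z(z-\eta g)$. The anchor $w$ is not changed.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
In every dimension, for every admissible sequence and every $T$, Algorithm~\ref{alg} satisfies
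\[
\|z_T-z_T^*\|\le\tfrac{16}3KV,\qquad \RegF\le2208\,K^2V^2\Phi .
\]
If in addition $\|z_t^*-z_{t-1}^*\|\to0$, then $\RegF\to0$.
\end{theorem}
{\it Proof:} See Appendix~\ref{app:D}.

\section{Linear Methods}

\begin{definition}[Linear method]\label{def:lin}
Fix real coefficients $h^x_{t,s},h^y_{t,s}$ for $0\le s<t$. They may depend on the sets and the parameters, but not on the observations. Put
\begin{align}
\tilde x_t=-\sum_{s<t}h^x_{t,s}g_s^x,\qquad \tilde y_t=-\sum_{s<t}h^y_{t,s}g_s^y.\label{eq:lin}
\end{align}
A deterministic algorithm is \emph{linear} if, for some such coefficients, it plays $\Pj_\Z(\tilde z_t)$ up to and including the first round in which $\tilde z_t$ is outside the interior of $\Z$. Its later behavior is unrestricted.
\end{definition}

This class contains projected GDA with any step-size schedule. In unconstrained games it also contains momentum, optimistic, anchored, alternating and two-time-scale methods, with or without scheduled restarts. It contains extragradient when each gradient evaluation counts as a round.

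\begin{theorem}\label{thm:lin}
\begin{itemize}
\item[(a)] In every dimension, for every admissible sequence and every $T$, projected GDA started at the origin with step size $1/(2\mu K)$ satisfies $\RegF\le128K^2V^2\Plin$.
\item[(b)] Suppose that $\min\{n_x,n_y\}\ge100K^{3/2}$ and that $\X$ and $\Y$ contain the balls of radius $2K^{3/2}V$ about the origin. Then every linear method $\A$ satisfies
\[
\Ris(\A)\ge c\,K^2V^2\Plin,
\]
where $c>0$ is an absolute constant. Quadratic payoffs suffice.
\end{itemize}
\end{theorem}
{\it Proof:} See Appendix~\ref{app:E}.

\begin{remark}
The proof of (b) divides the rounds of a window according to how strongly the action depends on the earlier gradients of that window. Where the dependence is weak, a jump in curvature causes a large gap. Where it is strong, slightly correlated gradients displace the action enough to explain the next gradient, and that round reveals nothing about the NE. A method with few rounds of the first kind therefore loses the NE. We specify the gradients by their Gram matrix, as in performance estimation \cite{DT}, after a loop transformation of the kind used in absolute stability theory.
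\end{remark}

\section{Comparison of the Rates}
Since $\min\{LH,L_\times^2/\mu\}\le\sqrt\kappa\,L_\times\sqrt H$, we always have $\Plin\le\sqrt\kappa\,\Phi$. The table evaluates the theorems for $\mu=1$ and $L=L_\times=\kappa$, under the hypotheses of Theorem~\ref{thm:lin}(b). Regrets are divided by $V^2$, and absolute constants are omitted.
\begin{center}
\begin{tabular}{c|c|c|c}
window & all algorithms & linear methods & ratio\\\hline
$1< H\le\kappa$ & $\kappa^5\sqrt H$ & $\kappa^5H$ & $\sqrt H$\\
$\kappa\le H\le\kappa^2$ & $\kappa^5\sqrt H$ & $\kappa^6$ & $\kappa/\sqrt H$\\
$H\ge\kappa^2$ & $\kappa^4H$ & $\kappa^4H$ & $1$
\end{tabular}
\end{center}
The ratio has order $\sqrt\kappa$ at $H=\kappa$. For general parameters, GDA is optimal in order if $H=O(1)$, if $H\ge K$, or if $L_\times^2\le\mu L$. The separation thus needs both strong coupling and an intermediate forgetting factor. It is invisible to the terminal gap and to the long-run average gap.

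\section{Conclusion}
For smooth strongly convex-concave games with an interior NE of speed at most $V$, in high dimension and on large enough sets, one gradient per round gives minimax forgetting-factor regret of order $K^2V^2\Phi$. Linear methods achieve exactly the order $K^2V^2\Plin$. We have not determined the rates in low dimension, under small payoff variation, or with several queries per round. We also do not know whether the minimax rate can be attained without knowledge of $V$.

\appendices
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{lemma}{0}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:sphere}
(a) Let $\omega$ be uniform on the unit sphere of a subspace $E\subseteq\R^d$. Let $W\subseteq E$ be a subspace with $\dim W\ge3$, and let $q\perp W$ with $\|q\|\le1$. Then
\[
\E\frac1{\|\Pj_W\omega\|^2}=\frac{\dim E-2}{\dim W-2},\qquad
\E\frac{\langle\omega,q\rangle^2}{\|\Pj_W\omega\|^2}\le\frac1{\dim W-2}.
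\]
(b) Let $\Pi$ be a uniformly random orthogonal projection of rank $k$ in $\R^d$, with $3\le k\le d-3$, and let $a\neq0$. Then
$\Pi a=\tau a+\sqrt{\tau(1-\tau)}\,\|a\|\,\omega$,
where $\omega$ is uniform on the unit sphere of $a^\perp$ and independent of $\tau$, and
\[
\E\frac{\tau}{1-\tau}=\frac k{d-k-2},\qquad\E\frac{1-\tau}{\tau}=\frac{d-k}{k-2}.
\]
\end{lemma}
\begin{IEEEproof}
Write a uniform unit vector as a normalized Gaussian vector. The reciprocal of a chi-square variable with $j\ge3$ degrees of freedom has mean $1/(j-2)$. This and the independence of orthogonal Gaussian components give (a). In (b), $\tau=\|\Pi a\|^2/\|a\|^2$ is distributed as the squared norm of $k$ coordinates of a uniform unit vector, which gives the two means. The law of $\omega$ and its independence follow from invariance under the orthogonal maps that fix $a$.
\end{IEEEproof}

\begin{lemma}\label{lem:inv}
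Let a compact group $G$ act orthogonally on two Euclidean spaces. Suppose that $(O\xi,Og)$ has the law of $(\xi,g)$ for every $O\in G$. Then some version of the conditional law of $\xi$ given $g$ is invariant under the stabilizer of $g$.
\end{lemma}
\begin{IEEEproof}
If $g\mapsto\pi_g$ is a version, then so is $g\mapsto(O^{-1})_\#\pi_{Og}$ for every $O$. The Haar average $\bar\pi$ of these versions satisfies $\bar\pi_{Og}=O_\#\bar\pi_g$.
\end{IEEEproof}

\section{Proofs of the Lemmas in Section II}\label{app:B}
{\it Proof of Lemma \ref{lem:basic}:} We omit the index $t$. The gradient vanishes at the interior NE. Strong convexity and smoothness of $f(\cdot,y^*)$ and $-f(x^*,\cdot)$ therefore give the two quadratic bounds in \eqref{eq:gap}. Adding
\[
f(x,y)-f(x^*,y)\le\langle g^x,x-x^*\rangle,\qquad f(x,y^*)-f(x,y)\le\langle g^y,y-y^*\rangle
\]
gives $\Delta\le\gamma$.

For \eqref{eq:grad}, continuity allows us to assume that $z$ is interior. Mollify $f$ near the segment $[z^*,z]$, which preserves the constants of Assumption~\ref{as:f}. Integrate the Jacobian of $(\nabla_xf,-\nabla_yf)$ along the segment, and pass to a subsequential limit. This gives $g=(S+J)e$, where $S$ is symmetric with $\mu I\preceq S\preceq LI$, and $J$ is skew-symmetric with $\|J\|\le L_\times$. Hence $\gamma=e^\top Se\ge\mu\|e\|^2$ and
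\[
\|g\|^2\le2\|Se\|^2+2\|Je\|^2\le2L\gamma+2L_\times^2\|e\|^2\le 2\mu K\gamma .
\]
\hfill$\blacksquare$

{\it Proof of Lemma \ref{lem:real}:} Let $B=q_xb^\top/\|b\|^2-aq_y^\top/\|a\|^2$. The orthogonality assumptions give $Bb=q_x$, $-B^\top a=q_y$ and
$\|B\|=\max\{\|q_x\|/\|b\|,\|q_y\|/\|a\|\}\le L_\times$. Take
\[
f(x',y')=\tfrac{\lambda_x}2\|x'-x^*\|^2+(x'-x^*)^\top B(y'-y^*)-\tfrac{\lambda_y}2\|y'-y^*\|^2 .
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:low}}\label{app:C}
We draw an admissible sequence independently of the algorithm's seed. The supremum over sequences is at least the expected regret under this distribution.

Let $d=\min\{n_x,n_y\}$. Surplus coordinates receive the fixed payoff $\pm\frac\mu2(\cdot)^2$. They reveal nothing and only add to the gap, so we may assume $n_x=n_y=d$. With $a=x-x^*$ and $b=y-y^*$, the payoffs are
\[
f=\tfrac12a^\top Aa+a^\top Bb-\tfrac12b^\top Cb .
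\]
Thus $g^x=Aa+Bb$, $g^y=Cb-B^\top a$ and $\Delta=\frac12(a^\top Aa+b^\top Cb)$. The matrices are drawn afresh in each round, from one of two laws.
\begin{itemize}
\item Type I$(s)$, for $s\in[\mu,L]$: $A=C=sI$ and $B=L_\times Q$, with $Q$ a Haar orthogonal matrix.
\item Type II: $B=0$, and $A,C$ are independent copies of $\mu I+(L-\mu)\Pi$, with $\Pi$ a uniformly random projection of rank $k=\lceil d/\kappa\rceil$.
\end{itemize}

Put $N=\lceil K/1000\rceil$. An \emph{episode} has parameters $(M,s)$ of one of two forms:
\begin{align}
M=1,\ \ \mu\le s\le L;\qquad\text{or}\qquad M=\lceil H/1000\rceil,\ \ \mu\le s\le\min\{L,L_\times/\sqrt H\}.\label{eq:Ms}
\end{align}
The second form implies $H\le K$. Draw independent uniform unit vectors $\xi,\zeta\in\R^d$. In round $i=1,\dots,N+M-1$ of the episode, the NE is $r_i(\xi,\zeta)$, where $r_i=\min\{i,N\}V/2<KV$. Rounds $i<N$ have type I$(\mu)$ if $L_\times^2\ge\mu L$, and type II otherwise. Rounds $i\ge N$ have type I$(s)$.

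\begin{lemma}\label{lem:episode}
Whatever precedes the episode, with probability at least $2/3$ all its rounds satisfy $\|x_i-x_i^*\|\ge r_i/2$ and $\|y_i-y_i^*\|\ge r_i/2$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal G_i$ be generated by the seed, everything before the episode, and the observations of its first $i-1$ rounds. Let $X_i$ be the span of $x_j,g_j^x$ for $1\le j<i$, and let $X_i'=X_i+\R x_i$. Define $Y_i,Y_i'$ in the same way. Every round has $i\le K/500+1$, so $d-2i-2\ge d/2$.

\emph{Symmetry.} We claim that, given $\mathcal G_i$, the law of $(\xi,\zeta)$ is invariant under all pairs $(O,O')$ of orthogonal maps that fix $X_i$ and $Y_i$ pointwise. This is clear for $i=1$. Assume it for $i$, and let $G$ be the subgroup fixing $X_i'$ and $Y_i'$ pointwise. Both matrix laws are invariant under
\[
(A,B,C)\mapsto(OAO^\top,\,OBO'^\top,\,O'CO'^\top).
\]
Hence, given $\mathcal G_i$, the joint law of $(\xi,\zeta)$ and $g_i$ is $G$-invariant. The stabilizer of $g_i$ in $G$ is the group fixing $X_{i+1}$ and $Y_{i+1}$ pointwise. Lemma~\ref{lem:inv} completes the induction.

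Now follow the quantity $\Lambda=\|\Pj_X\xi\|^2+\|\Pj_Y\zeta\|^2$ as $(X,Y)$ runs through
\[
(X_1,Y_1),\ (X_1',Y_1'),\ (X_2,Y_2),\ \dots,\ (X'_{N+M-1},Y'_{N+M-1}).
\]
It starts at zero and never decreases. If $\Lambda\le3/4$ at $(X_i',Y_i')$, then
$\|x_i-x_i^*\|\ge r_i\|\Pj_{X_i'^\perp}\xi\|\ge r_i/2$, and likewise for $y$. It therefore suffices to show that $\Lambda$ exceeds $3/4$ with probability at most $1/3$.

\emph{Adding an action.} The new direction is $\mathcal G_i$-measurable. By the symmetry claim, each of the two terms of $\Lambda$ increases in expectation by at most $1/(d-2i)\le2/d$.

\emph{Adding a gradient.} Condition on $\mathcal G_i,\xi,\zeta$, and suppose that $\Lambda\le3/4$ at $(X_i',Y_i')$. Put $q=\Pj_{X_i'^\perp}\xi$ and $W=(X_i'+\R\xi)^\perp$, so that $\dim W-2\ge d/2$. The vector $a=x_i-r_i\xi$ satisfies $a\perp W$ and $|\langle a,q\rangle|\le\min\{r_i,\|a\|\}$.

For both types we can write $g_i^x=\lambda a+\sigma\omega$. Here $\omega$ is independent of $(\lambda,\sigma)$ and uniform on the unit sphere of a subspace containing $W$. The increase of $\|\Pj_X\xi\|^2$ is
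\[
\frac{\langle g_i^x,q\rangle^2}{\|\Pj_{X_i'^\perp}g_i^x\|^2}
\le\frac{2\lambda^2\langle a,q\rangle^2/\sigma^2+2\langle\omega,q\rangle^2}{\|\Pj_W\omega\|^2}.
\]
By Lemma~\ref{lem:sphere}(a), its expectation is at most
\begin{align}
4\,\E\big[\lambda^2\min\{r_i,\|a\|\}^2/\sigma^2\big]+4/d.\label{eq:inc}
\end{align}

For type I$(s)$, we have $\lambda=s$ and $\sigma=L_\times\|b\|\ge L_\times r_i/2$. So \eqref{eq:inc} is at most $16s^2/L_\times^2+4/d$. In a round $i<N$ of type I, $s=\mu$ and $\chi^2\ge K/2$, so this is at most $33/K$. In a round $N\le i<N+M-1$, the second form of \eqref{eq:Ms} applies, and it is at most $17/H$.

Type II occurs only if $K>1000$ and $\kappa>K/2$. In that case $k-2\ge d/(2\kappa)$, $k\le2d/\kappa$ and $d-k-2\ge d/2$. By Lemma~\ref{lem:sphere}(b), $\lambda=\mu(1-\tau)+L\tau$ and $\sigma=(L-\mu)\sqrt{\tau(1-\tau)}\|a\|$. Hence
\[
\E\frac{\lambda^2\|a\|^2}{\sigma^2}
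=\frac{\mu^2\frac{d-k}{k-2}+2\mu L+L^2\frac k{d-k-2}}{(L-\mu)^2}
\le\frac{8\mu L}{(L-\mu)^2}\le\frac{18}K,
\]
and \eqref{eq:inc} is at most $73/K$. The same estimates hold for the $y$-block.

Stop $\Lambda$ when it first exceeds $3/4$. The expected final value of the stopped process is at most
\[
\frac{4(N+M-1)}d+\frac{146(N-1)}K+\frac{34(M-1)}H\le0.041+0.146+0.034<\frac14 .
\]
Markov's inequality proves the lemma.
\end{IEEEproof}

By the lemma, $\E\Delta_i\ge\mu r_i^2/6$ in every round of an episode, and $\E\Delta_i\ge sr_N^2/6$ for $i\ge N$. Also $r_N\ge KV/2000$. Before the first episode we use the idle payoff $\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$, so episodes can be timed to end at any large $T$. After round $T$ we repeat the last payoff. We make three choices.
\begin{enumerate}
\item One episode with $(M,s)=(1,L)$ gives $\Ris(\A)\gtrsim LK^2V^2$.
\item Suppose $L_\times\ge\mu\sqrt H$. Take one episode with $M=\lceil H/1000\rceil$ and $s=\min\{L,L_\times/\sqrt H\}$. Its last $M$ rounds have weights at least $1-(M-1)/H\ge1/2$. Hence
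$\Ris(\A)\gtrsim K^2V^2\min\{LH,L_\times\sqrt H\}$.
\item Repeat independent episodes with $(M,s)=(1,\mu)$. Follow each by $N$ rounds of type I$(\mu)$ in which the NE returns to the origin at constant speed. Let $T$ be round $N$ of an episode. In every round of an episode with $(T-t)\bmod2N\le N/2$, the expected gap is $\Omega(\mu K^2V^2)$. These lags include the first quarter of each period and the weights decrease, so their total weight tends to at least $H/4$. Hence $\Ris(\A)\gtrsim\mu HK^2V^2$.
\end{enumerate}
If $L_\times<\mu\sqrt H$, the third bound implies the second. In all cases,
\[
\Ris(\A)\gtrsim K^2V^2\big(L+\min\{LH,L_\times\sqrt H\}+\mu H\big)\ge K^2V^2\Phi .
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:up}}\label{app:D}
Put $R=4KV$, so that $mV\le R/4$ and $\delta^2=16mVR$. Let $r_t=\|z_t-z_t^*\|$. Let $z_t^+$ be the result of the projected step taken in round $t$, and let $r_t^+=\|z_t^+-z_{t+1}^*\|$. The triangle inequality gives
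\[
r_t^+\le\|z_t^+-z_t^*\|+V,\qquad (r_t^+)^2\le\|z_t^+-z_t^*\|^2+2Vr_t^+ .
\]
For a slow step, \eqref{eq:grad} and nonexpansiveness of the projection give $\|z_t^+-z_t^*\|^2\le r_t^2-\alpha\gamma_t\le(1-\frac1{2K})r_t^2$. Therefore
\begin{align}
r_t^+\le\Big(1-\frac1{4K}\Big)r_t+V,\qquad \alpha\gamma_t\le r_t^2-(r_t^+)^2+2Vr_t^+ .\label{eq:slow}
\end{align}
For a fast step, $2L\eta\le1$ and $2\eta^2L_\times^2\le1/(2m)$. Thus \eqref{eq:grad} gives $\|z_t^+-z_t^*\|^2\le(1+\frac1{2m})r_t^2-\eta\gamma_t$, and
\begin{align}
r_t^+\le\Big(1+\frac1{4m}\Big)r_t+V,\qquad
\eta\gamma_t\le\Big(1+\frac1{2m}\Big)r_t^2-(r_t^+)^2+2Vr_t^+ .\label{eq:fast}
\end{align}

Call one pass through the loop a \emph{cycle}. It lasts between $m$ and $2m$ rounds.

\emph{Errors.} We show by induction that each cycle starts with its anchor within $R$ of the current NE. This holds at $t=0$. Let the slow stage of a cycle occupy rounds $t_0,\dots,t_1-1$, with anchor $w$ and final point $z$. By \eqref{eq:slow}, all its errors, including $\|z-z_{t_1}^*\|$, are at most $R$. This settles the case $\|z-w\|<\delta$.

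Otherwise, $\|w-z_{t_1}^*\|\le R+mV$, and the parallelogram identity gives
\begin{align}
\Big\|\frac{w+z}2-z_{t_1}^*\Big\|^2\le(R+mV)^2-\frac{\delta^2}4=(R-mV)^2 .\label{eq:mid}
\end{align}
The NE moves by at most $mV$ during the fast stage, which completes the induction. By \eqref{eq:fast} and \eqref{eq:mid}, all $r_t$ and $r_t^+$ in the fast stage are at most $e^{1/4}R\le4R/3$. This proves the distance bound. By \eqref{eq:gap}, it also gives $\RegF\le LHR^2$.

\emph{Gaps in one cycle.} The last point played in the slow stage is within $\delta$ of $w$. Hence $r_{t_0}-r_{t_1-1}\le\delta+mV$. Summing \eqref{eq:slow} over all rounds of the stage but the last gives
\[
\alpha\sum_{t=t_0}^{t_1-2}\gamma_t\le2R(\delta+mV)+2mVR
=R^2\Big(4\sqrt{\frac mK}+\frac mK\Big)\le5R^2\sqrt{\frac mK}.
\]
The last round has gap at most $LR^2/2$. Summing \eqref{eq:fast} over a fast stage gives
\[
\eta\sum\gamma_t\le R^2+\tfrac89R^2+\tfrac83mVR\le3R^2 .
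\]
Since $\Delta_t\le\gamma_t$ and $L_\times\le\mu\sqrt K$, the gaps of a cycle sum to at most $(7L+16\mu\sqrt{Km})R^2$.

\emph{Discounting.} For $i\ge1$, the $i$th cycle before the current one has weights at most $\rho^{(i-1)m}$. Also $1-\rho^m\ge1-e^{-m/H}\ge m/(2H)$. Therefore
\[
\RegF\le\frac{3H}m\big(7L+16\mu\sqrt{Km}\big)R^2 .
\]
If $H\le K$, use $H/2\le m\le H$ and $\mu\sqrt{KH}\le(L+\mu H)/2+L_\times\sqrt H$. The bound is then at most $96(L+L_\times\sqrt H+\mu H)R^2$. If $H>K$, use $K/2\le m\le K$ and $L\le\mu K$. The bound is then at most $138\mu HR^2$. Together with $\RegF\le LHR^2$, this gives $\RegF\le138R^2\Phi=2208K^2V^2\Phi$.

\emph{Vanishing drift.} Let $s_i\le R$ be the anchor error at the start of cycle $i$, and repeat the error estimates with the actual drifts in place of $V$. A cycle without a fast stage gives $s_{i+1}\le(1-\frac1{4K})s_i+o(1)$. A cycle with a fast stage gives
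\[
s_{i+1}^2\le s_i^2-\delta^2/4+o(1)\le(1-m/K)s_i^2+o(1).
\]
Thus $s_i\to0$. By \eqref{eq:slow}--\eqref{eq:fast}, $r_t\to0$. Hence $\Delta_t\to0$ and $\RegF\to0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lin}}\label{app:E}
\subsection{Part (a)}
By \eqref{eq:slow}, GDA has $r_t\le R=4KV$ for all $t$, so $\RegF\le LHR^2/2$. Summing \eqref{eq:slow} over any $\ell$ consecutive rounds bounds their total gap by $(2\mu K+\mu\ell)R^2$. Take $\ell=\lfloor H\rfloor$, for which $1/(1-\rho^\ell)\le4$. Then $\RegF\le4(2\mu K+\mu H)R^2$, and (a) follows.

\subsection{Part (b)}
If $\kappa<35$ or $\chi^2<512\kappa$, then $\Plin\le513\Phi$, and Theorem~\ref{thm:low} gives the result. Assume from now on that $\kappa\ge35$ and $\chi^2\ge512\kappa$. In this proof, put
\[
m=\Big\lfloor\min\Big\{\frac H2+1,\frac{\chi^2}{512\kappa}\Big\}\Big\rfloor\ge1,\qquad U=\frac V2,\qquad
\Ris^*=2^{-24}Lm\chi^4U^2 .
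\]
Then $\rho^{m-1}\ge1/2$ and $\Ris^*\gtrsim K^2V^2\min\{LH,\mu K\}$. Theorem~\ref{thm:low} already gives $\Ris(\A)\gtrsim K^2V^2\mu H$. It therefore suffices to prove $\Ris(\A)\ge\Ris^*$.

Suppose instead that, for some $T_0\ge1$,
\begin{align}
\RegF<\Ris^*\quad\text{for all }T\ge T_0\text{ and all admissible sequences}.\label{eq:contra}
\end{align}
All sequences below use the idle payoff before round $T_0$, so the method stays at the origin and sees zero gradients until then. A finite sequence is continued by repeating its last payoff.

We verify at the end that the NE always has norm at most $K^{3/2}V$ in each block. A boundary action would then have gap at least $\frac\mu2K^3V^2>\Ris^*$. By \eqref{eq:contra} and Definition~\ref{def:lin}, the method thus follows \eqref{eq:lin} without projection on all these sequences.

\emph{Configurations.} A configuration of radius $r$ at round $t_0\ge T_0$ consists of admissible payoffs for the earlier rounds and an admissible position of the NE for round $t_0$, with the following property. In each of the two blocks, that position has the form
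\[
p+ru,\qquad p\in E,\quad u\perp E,\quad\|u\|=1,
\]
where $E$ is a subspace of dimension $t_0-T_0$ containing all earlier gradients of the block. The objects $p,u,E$ depend on the block, but $r$ is common to both. At $t_0=T_0$ there is a configuration of radius $U$, with $E=\{0\}$.

Fix a configuration and a window $I=\{t_0,\dots,t_0+\ell-1\}$ with $\ell\le m$. We describe the $x$-block and drop its superscript. The $y$-block is treated in the same way with its own coefficients. For any gradients in the window, define $v_t$ by
\begin{align}
g_t=2\mu(x_t-p)+v_t,\qquad t\in I.\label{eq:loop}
\end{align}
Let $h$ be the strictly lower triangular matrix $(h_{t,s})_{t,s\in I}$. Then $k=(\mathrm{Id}+2\mu h)^{-1}h$ is strictly lower triangular as well. Substituting \eqref{eq:loop} into \eqref{eq:lin} gives
\begin{align}
x_t=\bar x_t-\sum_{s\in I,\ s<t}k_{t,s}v_s,\qquad\bar x_t\in E.\label{eq:resp}
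\end{align}
Call $t\in I$ \emph{slow} for this block if the row $k_t$ satisfies $\|k_t\|\le1/(2L\sqrt m)$, and \emph{fast} otherwise. Let $j$ be the larger of the two blocks' numbers of slow rounds. The first row of $k$ is zero, so $1\le j\le\ell$.

\begin{lemma}\label{lem:test}
The configuration has an admissible continuation whose regret at the last round of $I$ is at least $Ljr^2/16$.
\end{lemma}
\begin{IEEEproof}
Keep the NE $z^*$ fixed during $I$, and use the payoff $\frac L2\|x-x^*\|^2-\frac L2\|y-y^*\|^2$. Consider a block with $j$ slow rounds, and put $\epsilon_t=\langle x_t,u\rangle-r$. The gap in round $t$ is at least $L\epsilon_t^2/2$, and its weight is at least $1/2$. It suffices to show that $\sum_{t\in I}\epsilon_t^2\ge jr^2/4$.

This is clear if the sum exceeds $mr^2$. Otherwise, consider
\[
\nu_s=\langle v_s,u\rangle=(L-2\mu)\epsilon_s-2\mu r,\qquad s\in I .
\]
We have $\|\nu\|\le Lr\sqrt m$. For a slow $t$, \eqref{eq:resp} gives $|\langle x_t,u\rangle|\le\|k_t\|\,\|\nu\|\le r/2$. Hence $|\epsilon_t|\ge r/2$ in each of the $j$ slow rounds.
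\end{IEEEproof}

\begin{lemma}\label{lem:hide}
Suppose that $\ell U\le r$ and $1024\,jr\le\ell\chi^2U$, and that each block has dimension at least $\dim E+\ell+1$. Then the configuration extends to one of radius $r+\ell U/2$ at round $t_0+\ell$.
\end{lemma}
\begin{IEEEproof}
Put $\theta=4\mu r^2$ and $\sigma=L_\times r/4$. In each block we choose $v_t=\sigma\omega_t$, with unit vectors $\omega_t$ specified by their inner products.

\emph{The Gram matrix.} Let $S$ be the symmetric matrix indexed by $I$ with unit diagonal and, for $s<t$,
\[
S_{t,s}=\begin{cases}-\dfrac{\theta}{\sigma^2}\dfrac{k_{t,s}}{\|k_t\|^2},&t\text{ fast},\\[2mm]0,&t\text{ slow}.\end{cases}
\]
Each row of its strictly lower part has norm at most $2L\sqrt m\,\theta/\sigma^2$. Bounding the spectral norm of that part by its Frobenius norm gives
\[
\|S-\mathrm{Id}\|\le4Lm\,\theta/\sigma^2=256\kappa m/\chi^2\le1/2 .
\]
Let $\phi_t=-\theta/(\sigma r)=-16/\chi$ for slow $t$, and $\phi_t=0$ for fast $t$. Then
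\[
\vartheta:=\phi^\top S^{-1}\phi\le512j/\chi^2\le1/\kappa\le1/2 .
\]
The matrix $\left(\begin{smallmatrix}S&\phi\\ \phi^\top&1\end{smallmatrix}\right)$ is therefore positive definite. So there are linearly independent vectors $\omega_t\perp E$, $t\in I$, with
\[
\langle\omega_t,\omega_s\rangle=S_{t,s},\qquad\langle\omega_t,u\rangle=\phi_t .
\]
Let $E'=E+\operatorname{span}\{\omega_t:t\in I\}$, and let $u'$ be the normalized projection of $u$ onto $E'^\perp$. Then $\langle u,u'\rangle=\sqrt{1-\vartheta}\ge1-\vartheta$.

\emph{The motion of the NE.} Move this block of the NE along $u'$ at the speed
\[
U'=\frac U2+\frac{r(1-\langle u,u'\rangle)}\ell .
\]
The hypothesis on $jr$ gives $U/2\le U'\le U$. Hence the two blocks together move by less than $V$ per round. For $t_0\le t\le t_0+\ell$ we have
\[
x_t^*=p+\hat p_t,\qquad\hat p_t=ru+(t-t_0)U'u',\qquad\|\hat p_t\|\le2r .
\]
Define the actions and gradients in $I$ by \eqref{eq:lin} and \eqref{eq:loop}. They all lie in $E'$. Moreover,
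\[
x_{t_0+\ell}^*\in E'+(r+\ell U/2)u' .
\]
This gives the required configuration, provided that the gradients come from admissible payoffs.

\emph{Admissibility.} Let $t\in I$ and $a=x_t-x_t^*$. Since $x_t\perp u'$, we have $\|a\|\ge r\langle u,u'\rangle\ge r/2$.

By \eqref{eq:resp} and the choice of $S$, the product $\langle v_t,x_t\rangle$ equals $\theta$ for fast $t$ and $0$ for slow $t$. By the choice of $\phi$, the product $\langle v_t,x_t^*\rangle=\sigma r\phi_t$ equals $0$ for fast $t$ and $-\theta$ for slow $t$. In both cases $\langle v_t,a\rangle=\theta$.

Now \eqref{eq:loop} reads $g_t=2\mu a+2\mu\hat p_t+v_t$, so
\[
\langle g_t,a\rangle=2\mu\|a\|^2+2\mu\langle\hat p_t,a\rangle+4\mu r^2 .
\]
Using $2|\langle\hat p_t,a\rangle|\le\|a\|^2+4r^2$, we obtain
\[
\mu\|a\|^2\le\langle g_t,a\rangle\le3\mu\|a\|^2+8\mu r^2\le35\mu\|a\|^2\le L\|a\|^2 .
\]
The component of $g_t$ orthogonal to $a$ has norm at most $4\mu r+\sigma\le L_\times r/2$, because $\chi\ge16$. The error in the other block also has norm at least $r/2$. Thus both blocks satisfy the hypotheses of Lemma~\ref{lem:real}, which supplies $f_t$.
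\end{IEEEproof}

\emph{Iteration.} Start from the configuration of radius $U$ at round $T_0$. While $r<mU$, apply Lemma~\ref{lem:hide} with $\ell=1$. Its hypotheses hold because $r\ge U$, $j=1$ and $1024m\le\chi^2$.

Once $r\ge mU$, take $\ell=m$. Lemma~\ref{lem:test} and \eqref{eq:contra} give
\begin{align}
jr^2\le16\Ris^*/L=2^{-20}m\chi^4U^2 .\label{eq:jr}
\end{align}
Multiplying by $j\le m$ and taking square roots yields $1024\,jr\le m\chi^2U$. So Lemma~\ref{lem:hide} applies again.

After $i$ rounds the radius is $(1+i/2)U$. On the other hand, $j\ge1$ and \eqref{eq:jr} force $r\le2^{-10}\sqrt m\,\chi^2U$ whenever $r\ge mU$. A contradiction is therefore reached, including the last use of Lemma~\ref{lem:test}, within
\[
\max\{2m,\sqrt m\,\chi^2/512\}+2m\le K^{3/2}/50
\]
rounds after $T_0$. Here we used $m\le K/512$ and $\chi^2\le K$. The assumed dimension suffices for this many rounds. Each block of the NE starts at norm $U$ and moves by at most $U$ per round, so its norm stays below $K^{3/2}V$, as required above. Hence \eqref{eq:contra} fails for every $T_0$, and $\Ris(\A)\ge\Ris^*$. \hfill$\blacksquare$

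\end{document}
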